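# Subexponential Inside-Outside Algorithms for Macro Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kambe et al. (2021) gave an inside-outside algorithm for *expansive* stochastic macro grammars, which takes time exponential in the word length $n$. We improve both its running time and its scope. For every expansive grammar, we compute the same update in time $2^{O(\sqrt{n\log n})}$. For arbitrary stochastic macro grammars, we give an update that never decreases the likelihood and takes $2^{O(n\log\log n/\log n)}$ operations, after a preprocessing step that is independent of the sample. Under the Exponential Time Hypothesis, the first exponent is optimal already for one fixed grammar, and the second is optimal among algorithms polynomial in the grammar size. We also prove that some macro grammars have no expansive equivalent, which answers a question of Kambe et al.

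**Keywords:** macro grammars, stochastic grammars, inside-outside algorithm, types, subexponential algorithms

## 1. Introduction

The inside-outside algorithm (Baker, 1979) estimates the rule probabilities of a stochastic context-free grammar from a sample of words. Kambe et al. (2021) carried it over to OI macro grammars (Fischer, 1968), whose non-terminals have parameters and which generate the indexed languages. Their main theorem (Theorem 10 there) says that the likelihood grows monotonically during the iteration. It has two limitations. The grammar must be *expansive*, which excludes rules such as $F\,x\to x$ and $F\,x\,y\to G\,y$. Moreover, an iteration examines exponentially many types.

In this paper, we address both limitations. Let $n$ bound the lengths of the sample words.

1. For each expansive grammar, an iteration can be carried out exactly in time $2^{O(\sqrt{n\log n})}$ (Theorem 12). Under the Exponential Time Hypothesis (ETH), this is optimal for a fixed grammar with only one parameter (Theorem 13).
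2. The monotonicity theorem extends to all stochastic macro grammars in the sense of Kambe et al. (Theorem 8). Once a polynomial system depending only on the grammar has been solved, an iteration takes $2^{O(n\log\log n/\log n)}$ operations, times a polynomial in the grammar size (Theorem 10). Under ETH, the exponent in such a bound is optimal (Theorem 14).
3. Expansive grammars generate strictly fewer languages than general ones (Theorem 15). This was left open in Remark 6 of Kambe et al.

The difficulty comes from copying. A parameter may be used $\Omega(n)$ times, and a type records the interval produced by every use. Without expansiveness, a word may also have infinitely many derivations, and the expected number of uses of a rule may be infinite.

Our key idea is to treat short and long uses of a parameter differently. Long uses are few, so we can afford to record their positions. In an expansive grammar, a short use must come from a small argument, which we store in the name of the non-terminal. In a general grammar, we instead record only how often each short string is produced.

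**Related Work.** The closest work is that of Kambe et al. (2021). Our equations are their inside equations with intervals replaced by multisets of strings. Their Remark 9 observes that non-expansive grammars would require a least fixpoint. Reading multiset types as monomials is standard in the weighted relational model (Laird et al., 2013), which Dal Lago et al. (2026) apply to termination of probabilistic recursion schemes. Membership in a fixed indexed language can be NP-complete (Rounds, 1973; van Leeuwen, 1975). It is decidable in deterministic linear space (Inaba and Maneth, 2008), hence in time $2^{O(n)}$. We know of no earlier $2^{o(n)}$ bound, even without probabilities. Leguy (1981) proved that erasing rules cannot in general be removed from OI *tree* grammars, whereas Theorem 15 concerns the generated strings.

We also use several known techniques: matrix closure for cyclic rules (Stolcke, 1995), outside values as derivatives (Eisner, 2016), specialization to known arguments (Jones et al., 1993), separate counting of short and long phrases (Lempel and Ziv, 1976), and balanced splitting of monotone computations (Valiant, 1980).

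**Structure of the Paper.** Section 2 fixes the definitions. Section 3 presents the general algorithm, and Section 4 accelerates it for expansive grammars. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Stochastic Macro Grammars

We use the model of Kambe et al. (2021), in which there is no term for the empty word.

**Definition 1 (Stochastic macro grammars)** A *macro grammar* (MG) $\mathcal G$ has finitely many terminals $a$, non-terminals $F$ with given arities, a start symbol $S$ of arity $0$, and finitely many rules $F\,x_1\cdots x_k\to t$. Here $k$ is the arity of $F$, and $t$ is a term over $x_1,\dots,x_k$:
$$t::=x_i\mid a\mid t_1\cdot t_2\mid G\,t_1\cdots t_{\mathrm{arity}(G)}.$$
A rewriting step replaces the leftmost outermost application $F\,t_1\cdots t_k$ by $t[t_1/x_1,\dots,t_k/x_k]$, for a rule $F\,x_1\cdots x_k\to t$. A *stochastic macro grammar* (SMG) also gives each rule $r$ a probability $\phi(r)>0$, with sum $1$ over the rules of each non-terminal. The probability of a derivation is the product of the probabilities of its steps. We write $\mathit{Prob}_\phi(W)$ for the total probability of the derivations of $W$ from $S$.

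We abbreviate sequences by $\tilde x$ and $\tilde t$. Let $\|t\|_0$ count the occurrences of terminals, non-terminals and variables in $t$. Let $\|t\|_1$ be the same count without the non-terminals of positive arity. The total size of the rules is $|\mathcal G|$.

**Definition 2 (Non-contracting and expansive grammars)** An MG is *non-contracting* if $S$ occurs in no right-hand side and, in each rule $F\,\tilde x\to t$ with $F\ne S$, every parameter occurs in $t$ and $\|F\,\tilde x\|_0\le\|t\|_0$. It is *expansive* if, in addition, $\|F\,\tilde x\|_1<\|t\|_1$ holds for each such rule with $\|F\,\tilde x\|_0=\|t\|_0$.

The second notion is that of Kambe et al.

**Lemma 3** *Let $t\Rightarrow t'$, where $S$ does not occur in $t$. In a non-contracting grammar, $\|t\|_0\le\|t'\|_0$, and every variable of $t$ occurs in $t'$. In an expansive grammar, moreover, $\|t\|_0+\|t\|_1<\|t'\|_0+\|t'\|_1$.*

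**Proof.** Let the rule be $F\,x_1\cdots x_k\to u$. Each argument is kept at least once, and $u$ has $\|u\|_0-k\ge1$ further symbols in place of $F$. This proves the first claim, and shows that $\|\cdot\|_0$ grows if $\|u\|_0>k+1$.

Now assume expansiveness. If $k>0$, then $\|\cdot\|_1$ grows by at least $\|u\|_1-k\ge0$, which is positive when $\|u\|_0=k+1$. If $k=0$, then $\|u\|_0\ge2$ and $\|u\|_1\ge1$. ∎

Fix a sample $W_1,\dots,W_Q\in\mathcal L(\mathcal G)$, with likelihood $\Lambda(\phi)=\prod_q\mathit{Prob}_\phi(W_q)$. Let $n_r$ be the number of uses of rule $r$ in a derivation. The *expected counts* are
$$c(r)=\sum_{q=1}^Q\mathbb E_\phi[\,n_r\mid W_q\text{ is derived}\,],\qquad c(F)=\sum_{r\text{ a rule of }F}c(r).$$
The usual update replaces $\phi(r)$ by $c(r)/c(F)$.

**Example 1** Take $S\to F\,\mathtt a$ and $F\,x\to F(F\,x)\mid x$, where both rules of $F$ have probability $1/2$. The calls of $F$ form a critical binary branching process. Thus $\mathit{Prob}_\phi(\mathtt a)=1$, but $c(F)=\infty$ for the sample $\mathtt a$, and the usual update is undefined. □

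## 3. The Inside-Outside Algorithm for Arbitrary Macro Grammars

Fix a word $W$ of length $n$, and let $k\ge1$ bound the arities. The letters $u,v,w$ range over non-empty factors of $W$, regarded as strings without positions. We introduce commuting indeterminates $X_{i,u}$ for $1\le i\le k$.

A *pattern* is a non-empty string $\pi=\pi_1\cdots\pi_m$ of terminals and variables. A *match* of $\pi$ onto $w$ is a factorization $w=w_1\cdots w_m$ into non-empty pieces, with $w_j=\pi_j$ whenever $\pi_j$ is a terminal. Different occurrences of a variable may receive different pieces. The *type* of the match is the monomial
$$\prod_{(i,j):\ \pi_j=x_i}X_{i,w_j}.$$
For example, the matches of $x_1x_1$ onto $\mathtt{aaaa}$ have the types $X_{1,\mathtt{aa}}^2$ and $X_{1,\mathtt a}X_{1,\mathtt{aaa}}$.

Let $\mathbf{Ty}(w)$ be the set of types of all matches onto $w$. Then
$$\mathbf{Ty}(w)=\{1,X_{1,w},\dots,X_{k,w}\}\cup\bigcup_{w=uv}\mathbf{Ty}(u)\,\mathbf{Ty}(v).\tag{1}$$
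This set is closed under taking divisors and is contained in $\mathbf{Ty}(W)$.

**Lemma 4** *For fixed $k$ and a fixed alphabet size $\sigma\ge2$, we have $|\mathbf{Ty}(W)|\le2^{O(n\log\log n/\log n)}$.*

**Proof.** Put $\ell=\lceil\frac12\log_\sigma n\rceil$. There are fewer than $k\sigma^\ell$ indeterminates $X_{i,u}$ with $|u|<\ell$, and each has an exponent between $0$ and $n$.

The remaining indeterminates of a type come from at most $n/\ell$ disjoint intervals of $W$. They are determined by the set of left endpoints, the set of right endpoints, and an index $i$ for each interval. Since $\sum_{j\le n/\ell}\binom nj\le(e\ell)^{n/\ell}$, we get
$$|\mathbf{Ty}(W)|\le(n+1)^{k\sigma^\ell}\,(ke^2\ell^2)^{n/\ell}.$$
Now use $\sigma^\ell\le\sigma\sqrt n$. ∎

To keep track of rule counts, we give each rule $r$ an indeterminate $z_r$. The *weight* of a derivation is $\prod_rz_r^{n_r}$. Terms with variables are rewritten as if the variables were terminals. Define
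$$P_{t,w}=\sum_{\text{derivations }t\Rightarrow^*\pi}\ \ \sum_{\text{matches of }\pi\text{ onto }w}\text{weight}\times\text{type}\ =\sum_{M\in\mathbf{Ty}(w)}\mathit{inside}(t,M,w)\,M,$$
and put $P_{F,w}=P_{F\tilde x,w}$. Each $\mathit{inside}(t,M,w)$ is a power series in $\mathbb N[[z]]$. Its value at $z=\phi$ is finite, because only finitely many patterns and matches contribute, and each pattern has probability at most $1$. In particular, $\mathit{inside}(S,1,W)$ evaluates to $\mathit{Prob}_\phi(W)$.

**Lemma 5** *We have $P_{x_i,w}=X_{i,w}$, and $P_{a,w}$ is $1$ if $w=a$ and $0$ otherwise. Furthermore,*
$$P_{t\cdot t',w}=\sum_{w=uv}P_{t,u}\,P_{t',v},\tag{2}$$
$$P_{F\,\tilde t,w}=P_{F,w}\big[\,P_{t_i,u}/X_{i,u}\,\big]_{i,u},\tag{3}$$
$$P_{F,w}=\sum_{r:\ F\tilde x\to t}z_r\,P_{t,w}.\tag{4}$$
*The substitution in (3) is simultaneous, and sends $X_{i,u}$ to $0$ if $x_i$ is not a parameter of $F$.*

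**Proof.** The first two claims are immediate. A derivation from $t\cdot t'$ is one from $t$ followed by one from $t'$, and a match splits accordingly. This gives (2). Classifying derivations by their first rule gives (4).

For (3), consider a derivation from $F\,\tilde t$. A copy of $t_i$ is untouched until it lies outside all applications and has no non-terminal to its left. It is then rewritten to a pattern before any other step is taken. Omitting these steps leaves a derivation $F\,\tilde x\Rightarrow^*\pi$. Hence derivations from $F\,\tilde t$ correspond bijectively to derivations $F\,\tilde x\Rightarrow^*\pi$ together with one derivation from $t_i$ for each occurrence of $x_i$ in $\pi$. The weights multiply.

Since patterns are non-empty, a match of the final pattern onto $w$ consists of a match of $\pi$ onto $w$ and, for each variable occurrence, a match of the pattern derived there onto its piece. Summing over these data gives (3). ∎

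A *node* is a non-terminal or a subterm of a right-hand side. An *item* is a triple $(t,M,w)$ with $t$ a node and $M\in\mathbf{Ty}(w)$. Comparing coefficients in Lemma 5 gives a polynomial system $y=f(y)$ with one unknown per item. We use (3) only for positive arity. From now on $y$ denotes the vector of inside series.

Let $J$ be the Jacobian matrix of $f$ with respect to the unknowns, taken at $y$. Write $D_r=z_r\,\partial/\partial z_r$. For $r:F\,\tilde x\to t$, let $g_r$ be the vector with entry $z_r\,\mathit{inside}(t,M,w)$ at each item $(F,M,w)$, and $0$ elsewhere. Let $h-1$ be the largest number of vertices on a branch of a right-hand side.

**Lemma 6** *The iterates $f^j(0)$ increase coefficientwise to $y$, and $f^{hj}(0)$ agrees with $y$ in all degrees below $j$. The entries of $J^{hj}$ have no terms of degree below $j$, and*
$$D_ry=\sum_{j\ge0}J^jg_r.$$

**Proof.** Since $f$ has non-negative coefficients and $y=f(y)$, the iterates increase and stay below $y$. The equation of a compound term refers only to its immediate subterms and its head. Thus any $h$ successive dependencies include an instance of (4), which multiplies by some $z_r$. Consequently, $h$ rounds raise the least degree of an error by at least one, and the entries of $J^h$ have no constant term. Finally, the chain rule gives $D_ry=g_r+J\,D_ry$. We iterate this identity, and the remainder vanishes in each degree. ∎

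Evaluation at $\phi$ preserves products and infinite sums of series with non-negative coefficients, if we calculate in $[0,\infty]$ with $0\cdot\infty=0$. For a matrix $A$ over $[0,\infty]$, write $A^*=\sum_{j\ge0}A^j$. We define $\mathit{outside}(t,M,w)$ as the entry of $J(\phi)^*$ in row $(S,1,W)$ and column $(t,M,w)$. By Lemma 6, for $r:F\,\tilde x\to t$,
$$\mathbb E_\phi[\,n_r\mid W\text{ is derived}\,]=\frac{\phi(r)}{\mathit{Prob}_\phi(W)}\sum_{w,M}\mathit{outside}(F,M,w)\,\mathit{inside}(t,M,w),\tag{5}$$
with the inside series evaluated at $\phi$. This holds even when the expectation is infinite.

The system $y=f(y)$ is large, cyclic and non-linear. Its non-linear cycles, however, involve only the *projection probabilities*: $\mathit{pr}(t,i)$ is the probability that $t$ derives the pattern $x_i$. These are the values of the items $(t,X_{i,w},w)$, for any $w$. By Lemmas 5 and 6, they form the least non-negative solution of
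$$\begin{gathered}\mathit{pr}(x_j,i)=[i=j],\qquad \mathit{pr}(a,i)=\mathit{pr}(t\cdot t',i)=0,\\ \mathit{pr}(F\,\tilde t,i)=\sum_j\mathit{pr}(F,j)\,\mathit{pr}(t_j,i),\qquad \mathit{pr}(F,i)=\sum_{r:\ F\tilde x\to t}\phi(r)\,\mathit{pr}(t,i).\end{gathered}\tag{6}$$
This system does not depend on the sample. It is of the kind that describes termination in recursive Markov chains (Etessami and Yannakakis, 2009). For algebraic $\phi$, its least solution is algebraic and can be found exactly by quantifier elimination over the reals.

Below, an *operation* is an arithmetic operation or comparison on reals, or an elementary bookkeeping step.

**Lemma 7** *Let $T=|\mathbf{Ty}(W)|$. Given the projection probabilities, all inside and outside values at $\phi$ can be computed in $(|\mathcal G|\,nT)^{O(1)}$ operations.*

**Proof.** We list the types using (1). To evaluate $f$ at a given vector, we store polynomials in the $X_{i,u}$ as tables of coefficients. In (3), we take the monomials of $P_{F,w}$ in turn, and for each we multiply the at most $n$ substituted polynomials one after another. These belong to disjoint pieces of $w$, so every partial product has all its monomials in $\mathbf{Ty}(w)$. Hence $f$ is computed by $(|\mathcal G|nT)^{O(1)}$ additions and multiplications. By the product rule, so is its Jacobian.

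Define the *rank* of an item $(t,M,w)$, where $M=X_{i_1,u_1}\cdots X_{i_m,u_m}$, as
$$(2|w|-1)-\sum_{j=1}^m(2|u_j|-1).$$
If a match of this type has $p$ terminals, the rank is $2p+m-1$. It therefore lies between $0$ and $2n-1$, and it is $0$ exactly when $M=X_{i,w}$ for some $i$. So the values of rank $0$ are given.

Consider the equation of an item of rank $\mu>0$. In each product on its right-hand side, the ranks of the factors add up to $\mu-1$ in (2), and to $\mu$ in (3) and (4). Thus no factor has rank above $\mu$, and at most one has rank $\mu$. Once the lower ranks are known, the equations of rank $\mu$ take the linear form $y_\mu=Ay_\mu+b$. Here $A$ and $b$ are non-negative, and are obtained by evaluating $f$ and its Jacobian with $y_\mu=0$.

The least solution of this linear system is $A^*b$, so $A^*b\le y_\mu$. Conversely, by induction on $j$, the rank-$\mu$ part of $f^j(0)$ is at most $A^*b$. Lemma 6 now gives $y_\mu=A^*b$.

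The closure of an $N\times N$ matrix over $[0,\infty]$ can be computed with $O(N^3)$ additions, multiplications and scalar closures (Lehmann, 1977). The scalar closure $a^*$ is $1/(1-a)$ for $a<1$, and $\infty$ otherwise. We use one matrix closure for each rank, and one more for $J(\phi)^*$. ∎

We can now state the algorithm.

> **Algorithm 1: One iteration**
>
> 1. Find the least non-negative solution of (6).
> 2. For each $W_q$, compute the inside and outside values by Lemma 7.
> 3. Compute the counts $c(r)\in[0,\infty]$ by (5).
> 4. For each rule $r$ of each $F$, set $\phi'(r)=c(r)/c(F)$ if $0<c(F)<\infty$, and $\phi'(r)=\phi(r)$ otherwise. Discard the rules with $\phi'(r)=0$.

For expansive grammars all counts are finite, and this is the update of Kambe et al.

**Theorem 8 (correctness)** *For every SMG, Algorithm 1 satisfies*
$$\log\frac{\Lambda(\phi')}{\Lambda(\phi)}\ \ge\sum_{F:\ 0<c(F)<\infty}c(F)\sum_{r\text{ a rule of }F}\phi'(r)\log\frac{\phi'(r)}{\phi(r)}\ \ge\ 0.$$
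*The likelihood increases strictly unless $\phi'=\phi$.*

**Proof.** We apply the argument of Dempster et al. (1977) to the updated non-terminals only. Let $U$ be the set of their rules with $c(r)>0$. Every other rule either keeps its probability or occurs in no derivation of a sample word. Hence
$$\frac{\mathit{Prob}_{\phi'}(W_q)}{\mathit{Prob}_\phi(W_q)}=\mathbb E_\phi\Big[\prod_{r\in U}\Big(\frac{\phi'(r)}{\phi(r)}\Big)^{n_r}\ \Big|\ W_q\text{ is derived}\Big].$$
The logarithm of the product is integrable, since $c(r)<\infty$ for $r\in U$. Jensen's inequality, summed over $q$, gives the lower bound $\sum_{r\in U}c(r)\log(\phi'(r)/\phi(r))$. This is the stated sum. Each inner sum is a Kullback–Leibler divergence, so it is positive unless $\phi'$ and $\phi$ agree on the rules of $F$. ∎

Keeping $\phi(r)$ when $c(F)=\infty$ is exactly the limit of the usual update. To see this, define $c_m$ like $c$, but with $n_r$ replaced by $0$ on derivations of more than $m$ steps.

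**Proposition 9** *If $r$ is a rule of $F$ and $c(F)>0$, then $c_m(r)/c_m(F)\to\phi'(r)$ as $m\to\infty$.*

**Proof.** For finite $c(F)$, use monotone convergence. Suppose that $c(F)=\infty$, and let $\delta>0$. A random derivation can take its successive rules for $F$ from one i.i.d. sequence. By Hoeffding's inequality, the derivations of $W_q$ that rewrite $F$ exactly $j$ times and satisfy $|n_r-\phi(r)j|>\delta j$ have total probability at most $2e^{-2\delta^2j}$. Therefore
$$|c_m(r)-\phi(r)c_m(F)|\le\delta\,c_m(F)+\sum_q\frac1{\mathit{Prob}_\phi(W_q)}\sum_{j\ge1}2je^{-2\delta^2j}.$$
The last term is finite and independent of $m$. Divide by $c_m(F)$, which tends to infinity, and then let $\delta\to0$. ∎

**Theorem 10 (complexity)** *Fix bounds on the arity and the alphabet size. Steps 2–4 of Algorithm 1 take*
$$Q\,|\mathcal G|^{O(1)}\,2^{O(n\log\log n/\log n)}$$
*operations. Whether $W\in\mathcal L(\mathcal G)$ can be decided by a deterministic Turing machine in time $|\mathcal G|^{O(1)}2^{O(n\log\log n/\log n)}$.*

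**Proof.** The first claim follows from Lemmas 4 and 7. For the second, iterate $f$ from $0$ over the Boolean semiring, with every $z_r$ true. The iteration stabilizes after at most as many rounds as there are items. By Lemma 6, it then marks exactly the items with non-zero inside series. ∎

Every indexed language is generated by an OI macro grammar (Fischer, 1968), and the empty word can be eliminated from such a grammar (see Remark 2 of Kambe et al., 2021). Thus every indexed language is recognizable in deterministic time $2^{O(n\log\log n/\log n)}$.

## 4. A Faster Algorithm for Expansive Grammars

Let $\mathcal G$ be non-contracting, and let $s\ge1$. A term is *small* if it contains neither variables nor $S$, and $\|t\|_0\le s$. We construct a grammar $\mathcal G_s$ in which small arguments are part of the non-terminals.

For each $F$ and each partial map $\theta$ from its parameters to small terms, $\mathcal G_s$ has a non-terminal $F_\theta$. Its parameters are those outside $\mathit{dom}(\theta)$. We translate terms by
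$$\langle x_i\rangle=x_i,\qquad\langle a\rangle=a,\qquad\langle t\cdot t'\rangle=\langle t\rangle\cdot\langle t'\rangle,\qquad\langle F\,\tilde t\,\rangle=F_\theta\,\big(\langle t_i\rangle\big)_{x_i\notin\mathit{dom}(\theta)},$$
where $\theta$ maps $x_i$ to $t_i$ exactly when $t_i$ is small. For each rule $r:F\,\tilde x\to t$, every $F_\theta$ gets a copy of $r$, with right-hand side $\langle t\theta\rangle$ and the same $z_r$ and $\phi(r)$. Copies of different rules are kept distinct. The start symbol is $S_\emptyset$.

A small term has at most $2s$ symbols in prefix notation. Hence $|\mathcal G_s|\le|\mathcal G|^{O(ks)}$.

**Example 2** For $S\to F\,\mathtt a$ and $F\,x\to F(x\cdot x)\mid x\cdot x$, the reachable part of $\mathcal G_2$ is
$$S_\emptyset\to F_{\mathtt a},\qquad F_{\mathtt a}\to F_{\mathtt{aa}}\mid\mathtt{aa},\qquad F_{\mathtt{aa}}\to F_\emptyset(\mathtt{aaaa})\mid\mathtt{aaaa},\qquad F_\emptyset\,x\to F_\emptyset(x\cdot x)\mid x\cdot x.$$
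Every argument that is still passed produces more than two letters. □

Let $\overline P$ be the result of setting $X_{i,u}=0$ in $P$ for all $|u|\le s$. We call the surviving types *long*. A long type has degree at most $n/s$, so there are at most $(kn^2+1)^{n/s}$ of them.

**Lemma 11**

*(i) The derivations of a pattern from $t$ in $\mathcal G$ correspond bijectively, with equal weights, to its derivations from $\langle t\rangle$ in $\mathcal G_s$.*

*(ii) For the nodes of $\mathcal G_s$, equations (2)–(4) remain true when every $P$ is replaced by $\overline P$.*

**Proof.** (i) If none of the terms $t_i$ is small, then
$$\langle t[\tilde t/\tilde x]\rangle=\langle t\rangle[\langle\tilde t\rangle/\tilde x].$$
This follows by induction on $t$, because the substitution does not change which arguments are small. Indeed, an argument containing none of the $x_i$ is unchanged. An argument containing some $x_i$ is not small beforehand, and afterwards contains a term that is not small.

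Now apply a rule $F\,\tilde x\to t$ to an arbitrary $F\,\tilde t$, and let $\theta$ collect the small arguments. Applying the copy of that rule to $\langle F\,\tilde t\rangle$ gives
$$\langle t\theta\rangle\big[\langle t_i\rangle/x_i\big]_{x_i\notin\mathit{dom}(\theta)}=\langle t[\tilde t/\tilde x]\rangle.$$
The translation preserves the position of the leftmost outermost application, and it fixes patterns. So derivations correspond step by step.

(ii) The map $P\mapsto\overline P$ is a homomorphism, which settles (2) and (4). Every argument in a right-hand side of $\mathcal G_s$ has the form $\langle t\rangle$, where $t$ is not small and does not contain $S$. We claim that $\overline P_{\langle t\rangle,u}=0$ whenever $|u|\le s$.

If $t$ has no variables, then $\|t\|_0>s$. By (i) and Lemma 3, every word derived from $\langle t\rangle$ is longer than $u$. If $t$ has a variable, then so does every derived pattern. Every type in $P_{\langle t\rangle,u}$ therefore contains some $X_{i,v}$ with $|v|\le|u|\le s$. This proves the claim.

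Applying the homomorphism to (3) gives $\overline P_{F\tilde t,w}=P_{F,w}[\overline P_{t_i,u}/X_{i,u}]$ for each application in $\mathcal G_s$. By the claim, only the long types of $P_{F,w}$ contribute. ∎

Thus the items with long types satisfy a system of their own, which we call the *long system*. Its base cases are the truncated ones, so $\overline P_{x_i,w}=0$ for $|w|\le s$. The proofs of Lemmas 6 and 7 apply to it unchanged, with $T$ the number of long types.

**Theorem 12** *For each fixed non-contracting MG, the update of Algorithm 1 can be computed in $Q\,2^{O(\sqrt{n\log n})}$ operations, without solving (6). If the grammar is expansive and $\phi$ is given by rationals of $b$ bits, the likelihood and the update can be computed exactly by a Turing machine in time*
$$(Qb)^{O(1)}\,2^{O(\sqrt{n\log n})}.$$

**Proof.** Take $s=\lceil\sqrt{n\log n}\rceil$, assuming $n\ge2$. Both $|\mathcal G_s|\le2^{O(s)}$ and the number of long types, $2^{O((n/s)\log n)}$, are $2^{O(\sqrt{n\log n})}$. By Lemmas 3 and 11(i), no non-terminal of $\mathcal G_s$ derives a single variable. So $\mathit{pr}(t,i)$ is $1$ for $t=x_i$ and $0$ otherwise. We apply Lemma 7 and (5) to the long system, and add the counts of the copies of each rule. This proves the first claim.

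Suppose that the grammar is expansive. By Lemma 3, a derivation of a pattern of length at most $n$ has at most $2n+1$ steps. Each inside series is then a polynomial in $z$ of degree at most $2n+1$, whose coefficients sum to $2^{O(n)}$. For $\mathcal G_s$ we have $h=O(s)$. With $N=h(2n+2)$, Lemma 6 gives
$$y=f^N(0),\qquad D_ry=\sum_{j<N}J^jg_r,$$
where $g_r$ includes all copies of $r$. We evaluate these expressions directly.

Every iterate is coefficientwise at most $y$. Every intermediate result in one evaluation of $f$ or $J$ is a sum of at most $2^{n^{O(1)}}$ products, each of at most $n+1$ entries of an iterate or indeterminates $z_r$. Since $N=n^{O(1)}$, every number computed is the value at $\phi$ of a polynomial in $\mathbb N[z]$ of degree $n^{O(1)}$ and coefficient sum at most $2^{n^{O(1)}}$. It therefore has $(nb)^{O(1)}$ bits. The final sums, products and divisions over the sample take time $(Qnb)^{O(1)}$. ∎

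## 5. Lower Bounds

Our lower bounds already hold for deciding whether $\mathit{Prob}_\phi(W)>0$, that is, whether $W\in\mathcal L(\mathcal G)$. We use the following consequence of ETH and the sparsification lemma: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). Logarithms are to base $2$, and $m$ is assumed large.

**Theorem 13** *There is an expansive MG of maximum arity $1$ whose language cannot be recognized in time $2^{o(\sqrt{n\log n})}$, unless ETH fails.*

**Proof.** We first build a grammar that tests whether several automata accept a common word. We then encode a formula by $O(m/\log m)$ automata with codes of length $O(m)$.

*The grammar.* A *forward automaton* has states $0,\dots,p$, with $0$ initial and $p$ final, and edges $(i,b,i+j)$ with $j\ge1$ and $b\in\{0,1,2\}$. Its *cost* is $p$ plus the sum of the lengths $j$ of its edges. Encode such an edge as $b\,\mathtt c^j\mathtt f$. The *code* of the automaton lists, for each state $i=0,\dots,p-1$, its outgoing edges followed by $\#$. The length of the code is linear in the cost.

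Let $E=\{0,1,2,\mathtt c,\mathtt f\}$, and consider the context-free languages
$$K_b=\bigcup_{j\ge1}E^*\,b\,\mathtt c^j\,\mathtt f\,(E^*\#)^j.$$
A factor of a code that begins at the list of state $i$ belongs to $K_b$ exactly when it consists of $j$ whole lists and $(i,b,i+j)$ is an edge. Hence the automaton accepts $b_1\cdots b_\ell$ if and only if its code lies in $K_{b_1}\cdots K_{b_\ell}$.

Generate $K_b$ from a non-terminal $B_b$ by context-free rules whose right-hand sides have length at least two. Such rules are obtained by inlining the terminal rules of a Chomsky normal form. Add, for $b\in\{0,1,2\}$,
$$S\to F\,B_b,\qquad F\,x\to F(x\cdot B_b)\mid R(x\cdot\diamond),\qquad R\,x\to x\cdot x\mid x\cdot(R\,x).$$
This grammar is expansive. For $c\ge1$, it generates $\mathit{code}(A_0)\diamond\cdots\mathit{code}(A_c)\diamond$ exactly when $A_0,\dots,A_c$ accept a common non-empty word.

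*The automata.* Given a formula with $m$ clauses, put $g=\lfloor(\log m)/5\rfloor$ and $d=2^g$. Divide the clauses into $c=\lceil m/g\rceil$ groups of $g$, repeating clauses if necessary. Divide the variables into $H=O(m/d)$ blocks of $d$, adding dummy variables if necessary. The automaton $A_0$ is a path of cost $O(m)$ that accepts exactly the words
$$0^d\,2\,v_1\ \ 0^d\,2\,v_2\ \cdots\ 0^d\,2\,v_H\ \ 0^d\,2\qquad(v_i\in\{0,1\}^d).\tag{7}$$
Such a word represents an assignment.

Fix a group of clauses. Number its subsets by $a\in\{0,\dots,d-1\}$, with $0$ for the empty set and $d-1$ for the whole group. Its automaton will store the set of clauses satisfied so far as an offset in its reading position.

At most $3g$ blocks contain variables of the group. For each such block $i$, we use a gadget that reads exactly the words
$$0^{d-a}\,2\,v\,0^{a'}\qquad(0\le a<d,\ v\in\{0,1\}^d),$$
where $a'$ is $a$ enlarged by the clauses that the assignment $v$ to block $i$ satisfies. The gadget counts the initial zeros to find $a$. It then keeps the current subset and the position in $v$ in its state, and finally counts down from $a'$. It is acyclic, with one entry, one exit, and $O(d^2)$ states and edges. In a topological order its cost is $O(d^4)$.

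Connect the gadgets in order by paths that read arbitrary letters, allowing $2d+1$ letters for each skipped block. Do the same for the skipped blocks at the beginning and the end. Finish by reading $02$.

On input (7), the following invariant holds by induction. After the part of the automaton for the first $i$ blocks, exactly $i(2d+1)+a$ letters have been read, where $a$ encodes the clauses satisfied by $v_1,\dots,v_i$. After all blocks, the unread input is $0^{d-a}2$. So the automaton accepts exactly when $a=d-1$. Its cost is $O(m+gd^4)=O(m)$.

The formula is therefore satisfiable if and only if a word of length $n=O(m^2/\log m)$ belongs to our language. This word is computable in polynomial time, and $\sqrt{n\log n}=O(m)$. ∎

**Theorem 14** *Unless ETH fails, no algorithm decides $W\in\mathcal L(\mathcal G)$ in time $|\mathcal G|^{O(1)}2^{o(n\log\log n/\log n)}$, even for MGs of maximum arity $1$ with six terminals.*

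**Proof.** Divide the $m$ clauses into $g=\lceil m^{1/3}\rceil$ groups of $O(m^{2/3})$ clauses. For each variable, list the groups containing it in increasing order, and associate the variable with every consecutive pair in this list. There are at most $3m$ associations.

For each pair $\gamma<\gamma'$, divide its variables into *packets* of at most $b=\lfloor\log\log m\rfloor$ variables. We call $\gamma$ the lower group and $\gamma'$ the upper group of these packets. By adding empty packets, arrange that there are exactly $p=\lceil3m/b\rceil+g^2$ packets.

Put $d=2^b$. An assignment $\alpha$ to the variables of a group gives each of its packets $j$ a value $\alpha(j)\in\{0,\dots,d-1\}$, by reading the truth values in binary. The formula is satisfiable if and only if the groups have satisfying assignments that agree on every packet.

Give the packets distinct binary names $\nu_j$ of length $\lceil\log p\rceil$. With brackets as terminals, let
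$$W=\prod_{j=1}^p\ \mathtt{[}\,\nu_j\,\mathtt c^d\,\nu_j\,\mathtt{]}.$$
We may assume that each group is satisfiable. The grammar has the rules $S\to F_g\,\bot$ and $F_0\,x\to x\cdots x$, with $p$ copies of $x$, where $\bot$ is a terminal. For each group $\gamma$ and each of its satisfying assignments $\alpha$, it also has
$$\begin{aligned}F_\gamma\,x&\to F_{\gamma-1}(D_{\gamma,\alpha}\,x),\\ D_{\gamma,\alpha}\,x&\to x,\\ D_{\gamma,\alpha}\,x&\to\mathtt{[}\,\nu_j\,\mathtt c^{\alpha(j)}\cdot x&&\text{if }\gamma\text{ is the lower group of }j,\\ D_{\gamma,\alpha}\,x&\to\mathtt c^{d-\alpha(j)}\,\nu_j\,\mathtt{]}&&\text{if }\gamma\text{ is the upper group of }j.\end{aligned}$$

A derivation chooses assignments $\alpha_1,\dots,\alpha_g$ and makes $p$ copies of $D_{1,\alpha_1}(\cdots(D_{g,\alpha_g}\bot)\cdots)$. A copy that avoids $\bot$ produces exactly one closing bracket, at its end. To obtain $W$, the $j$-th copy must therefore produce the $j$-th bracketed word. This requires exactly one rule of the third kind and one of the fourth, both for packet $j$, and with equal values. Conversely, if the values agree, these two rules and the rules $D_{\gamma,\alpha}\,x\to x$ produce that word. Hence $W\in\mathcal L(\mathcal G)$ if and only if the formula is satisfiable.

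The grammar is constructed in time $2^{O(m^{2/3})}$. Since $d\le\log m$, we have $n=\Theta(m\log m/\log\log m)$, so $n\log\log n/\log n=\Theta(m)$. The assumed algorithm would decide satisfiability in time $2^{o(m)}$. ∎

Our last result needs no complexity assumption. Let $L$ consist of the words
$$u_1\#\cdots u_m\#\ \diamond\ v_1\#\cdots v_p\#\qquad(m,p\ge1)$$
in which $u_i\in\{0,1\}^+$ and every $v_j$ is one of $u_1,\dots,u_m$.

**Theorem 15** *The language $L$ is generated by an MG, but by no non-contracting MG. In particular, no expansive MG generates it.*

**Proof.** The following grammar generates $L$. In $F\,x\,y$, the first argument is the list of the $u_i\#$ chosen so far, and the second derives any one of them.
$$\begin{aligned}S&\to H\,0\mid H\,1,\\ H\,x&\to H(x\cdot0)\mid H(x\cdot1)\mid F\,(x\cdot\#)\,(x\cdot\#),\\ F\,x\,y&\to G\,x\,y\,0\mid G\,x\,y\,1\mid x\cdot\diamond\cdot(R\,y),\\ G\,x\,y\,x'&\to G\,x\,y\,(x'\cdot0)\mid G\,x\,y\,(x'\cdot1)\mid F\,(x\cdot x'\cdot\#)\,(C\,y\,(x'\cdot\#)),\\ C\,x\,y&\to x\mid y,\\ R\,y&\to y\mid y\cdot(R\,y).\end{aligned}$$

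Suppose that a non-contracting $\mathcal G$ also generates $L$. For a $q\times q$ Boolean matrix $B$, encode entry $(i,j)$ by fixed-length binary names of $i$ and $j$, followed by $B_{ij}\#$. Let $W_B$ list the entries row by row, then $\diamond$, then the entries column by column. These words belong to $L$ and have a common length $n=\Theta(q^2\log q)$. They differ only in $2q^2$ *data positions*. A word obtained by filling the data positions with bits lies in $L$ only if the two copies of every entry agree.

*Trees of items.* Turn each terminal $a$ of $\mathcal G$ into a non-terminal with rules $a\to p$, where $p=1,\dots,n$ are new terminals. The new grammar is non-contracting and has size $O(n)$. Consider its long system for the word $V=1\,2\cdots n$, with $s=\lceil n^{4/5}\rceil$. Put $K=\lfloor n^{1/5}\rfloor$.

By Lemma 11(i), the monomials of the inside series of $(S_\emptyset,1,V)$ come from derivations in $\mathcal G$ of words $W\in L$ of length $n$. Such a monomial determines $W$ through its factors $z_{W[p]\to p}$. By Lemma 6, these monomials are exactly those obtained from finite trees that unfold the long system. The vertices of such a tree are items, and the children of a vertex are the factors of one product in its equation.

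The factors of $V$ are intervals. Define the *support* of $(t,M,w)$ as $w$ minus the intervals in $M$. It is a union of at most $K+1$ intervals. By (2)–(4), an internal vertex has at most $K+1$ children, whose supports partition its own. A leaf has at most one position in its support. The factor $z_{a\to p}$ is introduced at a vertex with support $\{p\}$.

*Splitting a tree.* Choose a tree for each $W_B$. Starting at the root, descend to a child whose support has more than $4q^2/3$ data positions, as long as there is one. At the last vertex, some set $\mathcal I$ of children covers between $2q^2/3$ and $4q^2/3$ data positions. Indeed, either one child has at least $2q^2/3$, or we add children until that number is reached.

The set of items $\mathcal I$ is determined by the parent item and, for each of at most $K+1$ children, an interval, a long type, and one of the $O(n)$ nodes in the parent's equation. So it has at most $n^{O(s+K^2)}=2^{o(q^2)}$ possible values.

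Let $D$ be the union of the supports in $\mathcal I$. It consists of at most $(K+1)^2=o(q)$ intervals. Hence all but $o(q)$ rows in the first half of the word, and all but $o(q)$ columns in the second half, lie wholly inside or wholly outside $D$. Let $\alpha q$ rows and $\beta q$ columns lie inside. Then $2/3-o(1)\le\alpha+\beta\le4/3$. The fraction of entries with exactly one data position in $D$ is at least
$$\alpha(1-\beta)+\beta(1-\alpha)-o(1)\ \ge\ (\alpha+\beta)-\tfrac12(\alpha+\beta)^2-o(1)\ \ge\ \tfrac49-o(1).$$
For large $q$, there are thus at least $q^2/3$ such entries.

*Exchanging subtrees.* Suppose that $B$ and $B'$ give the same $\mathcal I$. In the tree for $B$, replace the subtrees rooted at $\mathcal I$ by those for $B'$. This yields a word of $L$ that agrees with $W_{B'}$ on $D$ and with $W_B$ elsewhere. So $B$ and $B'$ agree on every entry with exactly one data position in $D$.

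Each $\mathcal I$ therefore arises from at most $2^{2q^2/3}$ matrices. This gives $2^{q^2}\le2^{2q^2/3+o(q^2)}$, which is false for large $q$. ∎

## 6. Conclusions

We have shown that inside-outside estimation for macro grammars is subexponential in the word length, and that its monotonicity does not require expansiveness. Under ETH, the worst-case exponent for a fixed expansive grammar is $\Theta(\sqrt{n\log n})$. Dropping expansiveness strictly enlarges the class of languages.

Several questions remain. Theorem 14 lets the grammar grow with the input, and we do not know whether one fixed grammar needs the exponent $n\log\log n/\log n$. For non-expansive grammars, our bound for the update counts exact arithmetic operations, and we have not analyzed its bit complexity. Stochastic rules for the empty word, grammars of higher order, and an experimental evaluation are also left for future work.
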